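# Tracking Limits of the Closed-Form Safety Filter for Box-Constrained Nonlinear Systems under Damping Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box constraints on an output with a vector relative degree can be enforced by a control barrier function filter, which has a closed form when its cost is weighted by the Gram matrix of the decoupling matrix. This paper studies how much tracking performance that weight can cost. We consider an $L_gV$ damping controller, references that themselves satisfy the barrier constraints, and all systems whose row-scaled decoupling matrix has singular values in a given interval. Below an explicit threshold on the ratio $\kappa$ of the interval's endpoints, the tracking error decays exponentially along every forward complete solution from the safe set. Above the threshold we bound the root-mean-square error. For every sufficiently large number $m$ of outputs, smooth systems with attracting limit cycles show that this bound is tight to within $1/m$ of the box diagonal. In particular, convergence to the center of the box is guaranteed for all gains and all $m$ if and only if $\kappa\le1+\sqrt2$. With the Euclidean weight, the same controller reaches every setpoint in the box for any $\kappa$.

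## I. Introduction

A safety filter lets a designer treat performance and safety separately. A nominal controller is designed without regard to constraints, and the filter corrects its input when a constraint requires it. Control barrier functions (CBFs) [1] and exponential CBFs (ECBFs) [2] express this correction as a quadratic program (QP). The separation is useful only if the nominal controller can still complete tasks that are themselves safe.

Explicit solutions of the QP are attractive when an online solver is hard to run or certify. Cohen, Lavretsky, and Ames [3] obtained one for box constraints on the output of a square nonlinear system with a vector relative degree. They proved that the ECBF constraints are compatible and that weighting the cost by the Gram matrix of the decoupling matrix yields a closed form. The corresponding theory for linear systems is collected in [4], and [5] characterizes the weights for which such a QP reduces to componentwise saturation. For tracking, [3, Prop. 1] bounds the error in terms of the largest correction made by the filter. This leaves open whether the corrections die out when the reference is safe, and how large the error can remain if they do not.

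Safety filters are known to create undesired equilibria, limit cycles, and unbounded trajectories [6], [7]. For linear systems, detailed results are available with one affine constraint [8], [9], and sufficient conditions for stability are available with several [4], [10], [11]. The effect studied here arises when the decoupling matrix depends on the state.

In this paper, we give matching upper and lower bounds on the tracking error of the filter in [3]. The nominal controller cancels the drift and applies $L_gV$ damping with gain $\sigma$. The reference satisfies the barrier constraints, solutions start in the safe set and exist for all time, and the row-scaled decoupling matrix has singular values in $[\underline d,\overline d]$. In this setting we show that:

1. the error decays exponentially below an explicit threshold on $\overline d/\underline d$, and obeys an explicit root-mean-square bound above it;
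2. above the threshold, for every sufficiently large number $m$ of outputs, attracting limit cycles make that bound tight to within $1/m$ of the box diagonal;
3. uniformly over such references and over $m$, the critical value of the final barrier gain is $\sigma(\overline d-\underline d)^2/4$.

The systems in item 2 satisfy all hypotheses of [3, Prop. 1], so that result cannot be strengthened to convergence for safe references. They also converge under the Euclidean weight, so the failure is caused by the weight that produces the closed form.

Compared with the sufficient conditions in [10], [11], and with the analogous step-size conditions for projected dynamics [12], our bounds come with examples showing that they cannot be improved uniformly in $m$. The underlying mechanism, that componentwise saturation changes the direction of a multivariable input, is classical [13]. Our upper bound uses a Lur'e-type Lyapunov function and the S-procedure [14], and our lower bound uses a smooth version of a switched server system [15]. We impose no input bounds and no bounds on derivatives of the decoupling matrix, which may vary rapidly in the examples.

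Sec. II describes the filter and the tracking problem. Sec. III and Sec. IV prove the upper and lower bounds, Sec. V works out two examples, and Sec. VI lists the cases that remain open.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbf 1$ for the vector of ones, and $L_f$, $L_g$ for Lie derivatives. For $a\le b$, let $\operatorname{sat}(v;a,b)=\min\{\max\{v,a\},b\}$, which is nondecreasing in each argument. For a signal $e$, let
$$\|e\|_{\rm rms}=\limsup_{T\to\infty}\Big(\frac1T\int_0^T\|e(t)\|^2dt\Big)^{1/2}.$$
An *attracting limit cycle* is a nonconstant periodic orbit that is asymptotically stable as a set.

### B. Safety Filters for Box Constraints

Consider a smooth system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
with a smooth output $y:\mathbb R^n\to\mathbb R^m$ and constraints $\underline y_i\le y_i\le\overline y_i$. The widths are $w_i=\overline y_i-\underline y_i>0$, so $\|w\|$ is the length of the box diagonal. The output has *vector relative degree* $r=(r_1,\dots,r_m)$ on an open set if, on that set, $L_gL_f^ly_i=0$ for $l\le r_i-2$ and the *decoupling matrix* $B$, with rows $L_gL_f^{r_i-1}y_i$, is invertible.

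Let $-\nu_{i,1},\dots,-\nu_{i,r_i}<0$ be the roots of the ECBF polynomial for output $i$, and define
$$z_{i,0}=y_i,\qquad z_{i,l}=z_{i,l-1}+\dot z_{i,l-1}/\nu_{i,l},\quad 1\le l\le r_i.\tag{2}$$
For $l<r_i$ the derivative in (2) is $L_fz_{i,l-1}$, so $z_{i,l}$ is a function of $x$. The safe set is
$$\mathcal S=\{x:\ \underline y_i\le z_{i,l}(x)\le\overline y_i\ \text{ for all } i \text{ and } 0\le l<r_i\}.$$
We assume throughout that $y$ has vector relative degree $r$ on a neighborhood of $\mathcal S$.

Put $z_i=z_{i,r_i-1}$, and call $\alpha_i=\nu_{i,r_i}$ the *final gain*. Then $\dot z=L_fz+D(x)u$, where
$$D=\Lambda B,\qquad \Lambda=\operatorname{diag}\big(1/(\nu_{i,1}\cdots\nu_{i,r_i-1})\big)$$
is the row-scaled decoupling matrix. The two ECBF constraints on output $i$ say that $\underline y_i\le z_{i,r_i}\le\overline y_i$. Given a smooth nominal controller $k_{\rm d}$ and a smooth positive definite weight $G$, the filter therefore solves
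$$\min_u\ \tfrac12(u-k_{\rm d})^\top G(u-k_{\rm d})\quad\text{s.t.}\quad\alpha_i(\underline y_i-z_i)\le\dot z_i\le\alpha_i(\overline y_i-z_i)\ \ \forall i.\tag{3}$$

**Theorem 1** ([3, Lemmas 2–3, Thms. 2–3]). *Near $\mathcal S$, problem (3) has a unique, locally Lipschitz solution. Closed-loop solutions starting in $\mathcal S$ remain there as long as they exist. For the Gram weight $G=B^\top B$, the solution is determined by*
$$\dot z_i=\operatorname{sat}\big((L_fz+Dk_{\rm d})_i;\ \alpha_i(\underline y_i-z_i),\ \alpha_i(\overline y_i-z_i)\big).\tag{4}$$

This is the formula of [3] in the coordinates (2). It holds for time-varying $k_{\rm d}$ as well, because the cost equals $\frac12\|\Lambda^{-1}(\dot z-L_fz-Dk_{\rm d})\|^2$ and separates over $i$.

### C. References and Damping Control

Let $y_{\rm d}(t)$ be a smooth reference. Applying (2) to $y_{\rm d}$ defines signals $z^{\rm d}_{i,l}$ and the vector $z^{\rm d}=(z^{\rm d}_{i,r_i-1})_i$.

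**Definition 1.** The reference has *margin* $\delta\in[0,\frac12]$ if $\underline y_i+\delta w_i\le z^{\rm d}_{i,l}(t)\le\overline y_i-\delta w_i$ for all $i$, all $0\le l\le r_i$, and all $t\ge0$.

Margin zero means that the reference satisfies the barrier constraints. A constant reference, or *setpoint*, has margin $\delta$ when its $i$th component is at least $\delta w_i$ inside both bounds for every $i$.

Define the errors $e=y-y_{\rm d}$ and $\varepsilon=z-z^{\rm d}$. The nominal controller is
$$k_{\rm d}=D^{-1}(\dot z^{\rm d}-L_fz)-\sigma D^\top\varepsilon,\qquad\sigma>0.\tag{5}$$
Its last term is $-\sigma(L_gV)^\top$ for $V=\frac12\|\varepsilon\|^2$. Without the filter, it gives $\dot\varepsilon=-\sigma DD^\top\varepsilon$.

**Assumption 1.** The nominal controller is (5), and the reference has margin $\delta$. On $\mathcal S$, the singular values of $D$ lie in $[\underline d,\overline d]\subset(0,\infty)$. The closed-loop solution starts in $\mathcal S$ and exists for all $t\ge0$.

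Existence for all time is automatic when $\mathcal S$ is compact. The next lemma lets us work with $\varepsilon$ in place of $e$.

**Lemma 1.** *If $\varepsilon$ decays exponentially, so does $e$. Moreover, $\|e\|_{\rm rms}\le\|\varepsilon\|_{\rm rms}$.*

*Proof.* By (2), the differences $e_{i,l}=z_{i,l}-z^{\rm d}_{i,l}$ satisfy
$$\dot e_{i,l-1}=\nu_{i,l}(e_{i,l}-e_{i,l-1}),\qquad1\le l<r_i.\tag{6}$$
This is an exponentially stable linear system driven by $\varepsilon$, which proves the first claim. For the second, integrate $\frac d{dt}e_{i,l-1}^2\le\nu_{i,l}(e_{i,l}^2-e_{i,l-1}^2)$ for each $l$. This gives $\int_0^T\|e\|^2\le\int_0^T\|\varepsilon\|^2+\text{const}$. ∎

Adding to $V$ a small multiple of a quadratic Lyapunov function for (6) leaves $L_gV$ unchanged. The new $V$ dominates a multiple of $\|e\|^2$. Under (5), it satisfies $\dot V\le-\gamma V-\frac\sigma2\|L_gV\|^2$ for some $\gamma>0$ wherever the singular value bounds hold. This is the hypothesis on the nominal controller in [3, Prop. 1].

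In two cases, a standard projection argument gives convergence for all gains. Case (b) is close to [11, Thm. 4].

**Proposition 1.** *Let Assumption 1 hold with a setpoint. Then $e$ decays exponentially if (a) $G=I$, or (b) $G=B^\top B$ and $B$ is constant.*

*Proof.* Put $H=\sigma DD^\top$ and $\lambda=\min\{\alpha_1,\dots,\alpha_m,2\sigma\underline d^2\}$. The velocity $v=\dot\varepsilon$ is the projection of $-H\varepsilon$ onto the set of feasible velocities in the metric $M$, where $M=H^{-1}$ in case (a) and $M=I$ in case (b). In both cases $P=MH$ is constant and positive definite, and $M\preceq P/(\sigma\underline d^2)$.

Since $z$ and $y_{\rm d}$ lie in the box, $v_0=-\lambda\varepsilon$ is feasible. Optimality gives $(v+H\varepsilon)^\top M(v-v_0)\le0$. Hence
$$\varepsilon^\top Pv\le\varepsilon^\top Pv_0+v^\top M(v_0-v)\le-\lambda\varepsilon^\top P\varepsilon+\tfrac{\lambda^2}4\varepsilon^\top M\varepsilon\le-\tfrac\lambda2\varepsilon^\top P\varepsilon.$$
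Thus $\varepsilon^\top P\varepsilon$ decays exponentially, and Lemma 1 applies. ∎

## III. Upper Bounds on the Tracking Error

From now on $G=B^\top B$, and $B$ may depend on the state. Set
$$\kappa=\frac{\overline d}{\underline d},\quad s=\frac{\kappa^2-1}{\kappa^2+1},\quad\mu=\frac{\sigma(\overline d^2+\underline d^2)}2,\quad\alpha=\min_i\alpha_i,\quad\rho=\frac\alpha\mu.$$
Then $\sigma DD^\top=\mu(I+\Delta)$, where $\Delta$ is symmetric and $\|\Delta\|\le s<1$. Equation (4) becomes
$$\dot\varepsilon_i=\operatorname{sat}\big(-\mu(\varepsilon+\Delta\varepsilon)_i;\ -a_i,\ b_i\big),\tag{7}$$
with $a_i=\alpha_i(\varepsilon_i+z^{\rm d}_{i,r_i}-\underline y_i)$ and $b_i=\alpha_iw_i-a_i$.

Both the upper and the lower bounds are governed by
$$R(p)=\sqrt p\,\Big(1+\rho\,\frac{1-p}{p-\delta}\Big),\quad\delta<p\le1,\qquad s_*=\min_{\delta<p\le1}R(p).\tag{8}$$
The minimum exists because $R(p)\to\infty$ as $p\downarrow\delta$. Since $R(p)\ge\sqrt p$ and $R(1)=1$, we have $\sqrt\delta<s_*\le1$.

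To see where $R$ comes from, take the unit box and the setpoint $\delta\mathbf 1$. A channel that alternates quickly between its two rate limits, using the upper one for a fraction $p$ of the time, hovers at height $p$. Reaching the upper limit there requires a coupling term $(\Delta\varepsilon)_i$ of magnitude $p-\delta+\rho(1-p)$. If the channels take turns, only a fraction $p$ of them need this coupling at once, and $\|\Delta\varepsilon\|/\|\varepsilon\|=R(p)$. The next lemma is the scalar inequality showing that no other motion can sustain an error with less coupling.

**Lemma 2.** *For $0<\eta\le1-\delta$, put $a=\alpha_i(\delta+\eta)$ and*
$$c(\eta)=\eta^2\min_{\delta+\eta\le p\le1}R(p)^2,\qquad q_i(\eta)=\max\Big\{\frac{2\eta}\mu,\frac{c(\eta)}a\Big\}.$$
*For every $\omega\in\mathbb R$, the number $v=\operatorname{sat}(-\mu(\eta+\omega);-a,\alpha_i-a)$ satisfies*
$$q_i(\eta)\,v\le\omega^2-c(\eta).\tag{9}$$

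*Proof.* If $v=-a$, then $q_iv\le-c$ and (9) holds. Otherwise $v\le-\mu(\eta+\omega)$. Since $c\le\eta^2$,
$$2\eta v/\mu\le-2\eta^2-2\eta\omega\le\omega^2-\eta^2\le\omega^2-c.$$
This proves (9) if $v\le0$ or if $q_i=2\eta/\mu$.

It remains to treat $v>0$ with $q_i=c/a$. Let $p=a/(a+v)$. Since $a+v\le\alpha_i$, we have $\delta+\eta\le p<1$, and hence $(\delta+\eta)/p\ge\eta/(p-\delta)$. Therefore
$$\frac v\mu=\frac{\alpha_i}\mu\,\frac{(\delta+\eta)(1-p)}p\ge\rho\,\eta\,\frac{1-p}{p-\delta}.$$
It follows that
$$q_iv+c=\frac cp\le\frac{\eta^2R(p)^2}p\le\Big(\eta+\frac v\mu\Big)^2\le\omega^2,$$
where the last step uses $-\omega\ge\eta+v/\mu>0$. ∎

Above the threshold, we also need a lower bound on $c$ that is affine in $\eta^2$. Set $c(0)=q_i(0)=0$.

**Lemma 3.** *Suppose $s_*<s<1$. Then $\{p:R(p)<s\}$ is an interval $(p_-,p_+)$ with $\delta<p_-<p_+\le s^2$. With $E=p_+-\delta$, there is $\lambda>0$ such that*
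$$c(\eta)-s^2\eta^2\ge\lambda(\eta^2-E^2),\qquad0\le\eta\le1-\delta.\tag{10}$$

*Proof.* For $0<\tau\le1-\delta$, the quantity $\tau^2(R(\delta+\tau)^2-s^2)$ equals the polynomial
$$C(\tau)=(\delta+\tau)\big((1-\rho)\tau+\rho(1-\delta)\big)^2-s^2\tau^2.$$
This polynomial is positive for small $\tau>0$ and at $1-\delta$, and it is negative somewhere in between. Also $C(-\delta)\le0\le C(0)$. It therefore has roots $\tau_0\le0<\tau_1<E<1-\delta$, and
$$C(\tau)=(1-\rho)^2(\tau-\tau_0)(\tau-\tau_1)(\tau-E),\qquad\rho\ne1.$$
This gives the interval, with $p_-=\delta+\tau_1$ and $p_+=\delta+E$. Moreover, $\sqrt{p_+}\le R(p_+)=s$.

Write $C(\tau)=K(\tau)(\tau^2-E^2)$, where
$$K(\tau)=(1-\rho)^2(\tau-\tau_0)\,\frac{\tau-\tau_1}{\tau+E}.$$
The function $K$ is nonpositive on $[0,\tau_1]$ and increasing on $[\tau_1,\infty)$. With $\lambda=K(E)>0$, we obtain $C(\tau)\ge\lambda(\tau^2-E^2)$ for all $\tau\ge0$.

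Now fix $p\in(\delta,1]$. The expression $\eta^2(R(p)^2-s^2-\lambda)+\lambda E^2$ is affine in $\eta^2$. It is nonnegative at $\eta=0$, and by the last inequality also at $\eta=p-\delta$. It is thus nonnegative whenever $\delta+\eta\le p$. Minimizing over such $p$ gives (10). ∎

Summing these inequalities over the channels gives bounds that can be evaluated before any trajectory is known.

**Theorem 2.** *Let Assumption 1 hold and let $G=B^\top B$.*

*(i) If $s<s_*$ or $s<1/\sqrt m$, then $e$ decays exponentially.*

*(ii) If $s>s_*$, then $\|e\|_{\rm rms}\le(p_+-\delta)\|w\|$.*

*(iii) For all gains, $\|e\|_{\rm rms}\le\max\{0,s^2-\delta\}\,\|w\|$.*

*Proof.* Put $\eta_i=|\varepsilon_i|/w_i$ and $\omega_i=\operatorname{sign}(\varepsilon_i)(\Delta\varepsilon)_i/w_i$. Since $z$ stays in the box and the reference has margin $\delta$, we have $\eta_i\le1-\delta$. The margin also gives $a_i\ge\alpha_iw_i(\delta+\eta_i)$ when $\varepsilon_i>0$, and the same lower bound on $b_i$ when $\varepsilon_i<0$. Using $a_i+b_i=\alpha_iw_i$ and the monotonicity of $\operatorname{sat}$, we obtain, for $\varepsilon_i\ne0$,
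$$\dot\eta_i\le\operatorname{sat}\big(-\mu(\eta_i+\omega_i);\ -\alpha_i(\delta+\eta_i),\ \alpha_i(1-\delta-\eta_i)\big).\tag{11}$$
Define
$$W(\varepsilon)=\sum_{i=1}^mw_i^2\int_0^{\eta_i}q_i(\tau)\,d\tau.$$
Each $q_i$ is continuous and satisfies $2\eta/\mu\le q_i(\eta)\le\max\{2/\mu,1/\alpha\}\,\eta$. Thus $W$ is continuously differentiable and lies between two positive multiples of $\|\varepsilon\|^2$. Channels with $\varepsilon_i=0$ contribute nothing to $\dot W$, so (11) and Lemma 2 give
$$\dot W\le\|\Delta\varepsilon\|^2-\sum_iw_i^2c(\eta_i)\le\sum_iw_i^2\big(s^2\eta_i^2-c(\eta_i)\big).\tag{12}$$

If $s<s_*$, then $c(\eta)\ge s_*^2\eta^2$ gives $\dot W\le-(s_*^2-s^2)\|\varepsilon\|^2$, so $\varepsilon$ decays exponentially.

If $s<1/\sqrt m$, consider any index at which $|\varepsilon_i|$ is maximal and nonzero. There $|(\Delta\varepsilon)_i|\le s\sqrt m\,|\varepsilon_i|$, and (11) gives
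$$\tfrac d{dt}|\varepsilon_i|\le-\min\{\alpha,\mu(1-s\sqrt m)\}\,|\varepsilon_i|.$$
Hence $\max_i|\varepsilon_i|$ decays exponentially. Lemma 1 now proves (i).

If $s>s_*$, then (10) and (12) give $\dot W\le-\lambda(\|\varepsilon\|^2-E^2\|w\|^2)$. Integrating and using $W\ge0$ yields $\|\varepsilon\|_{\rm rms}\le E\|w\|$, and Lemma 1 proves (ii).

For $s\ne s_*$, part (iii) follows from (i), (ii), and $p_+\le s^2$. For $s=s_*$, note that the argument used $s$ only as an upper bound on $\|\Delta\|$. Apply it with $s'\in(s,1)$ and let $s'\downarrow s$. ∎

## IV. Lower Bounds on the Tracking Error

We now realize the motion described after (8) in a smooth autonomous system, with no extra state to serve as a clock. The first step is a feedback under which the channels take turns, at most $j$ at a time.

**Lemma 4.** *Let $m\ge3$ and $1\le j<m$ be integers, let $p=j/m$ and $h>1/p$, and let $\mathcal N$ be a neighborhood of $0\in\mathbb R^m$. There are an open set $\mathcal U\subset\mathcal N$ and smooth maps $\xi:\mathcal U\to[0,h]^m$ and $\phi:\mathcal U\to[0,1]^m$ such that:*

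*(a) at each point, at most $j$ components of $\phi$ are nonzero;*

*(b) $\phi_i=1$ wherever $\xi_i\ne0$;*

*(c) the system $\dot\zeta=\xi(\zeta)-\mathbf 1$ has an attracting limit cycle in $\mathcal U$.*

*Proof.* Choose a smooth, nonnegative, 1-periodic function $\beta$ with mean one and $\max\beta<h$. Require that it be supported, modulo 1, in a compact subinterval of $(0,p)$, and that it take the value one exactly twice per period. A bump with a wide plateau has these properties because $hp>1$. Choose also a smooth 1-periodic function $\Phi$ with values in $[0,1]$ that equals one on the support of $\beta$ and vanishes outside $(0,p)$ modulo 1.

Let $\Gamma$ be an antiderivative of $\beta-1$, which is 1-periodic. For $T>0$ and $\theta\in\mathbb R/T\mathbb Z$, set
$$\gamma_i(\theta)=T\,\Gamma(\theta/T-i/m),\qquad\beta_i(\theta)=\beta(\theta/T-i/m).$$
Then $\gamma_i'=\beta_i-1$, and the curve $\gamma$ lies in the interior of $\mathcal N$ for small $T$. An open arc of length $j/m$ contains at most $j$ of $m$ equally spaced points. Hence at each $\theta$ some $\beta_i$ vanishes, so $\gamma'\ne0$.

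We claim that $\gamma$ is injective. Otherwise there is $\tau\in(0,1)$ such that $\Gamma(t+\tau)=\Gamma(t)$ at $m\ge3$ distinct points $t\in\mathbb R/\mathbb Z$. The function $\Gamma$ increases strictly on one arc and decreases strictly on the complementary arc. For each such $t$, the set $\{\Gamma>\Gamma(t)\}$ is therefore either the arc $(t,t+\tau)$ or the arc $(t+\tau,t+1)$. The length of a superlevel arc decreases strictly with the level, so each alternative determines the level and hence $t$. There are thus at most two such points, a contradiction.

Consequently $\gamma$ is an embedded circle. Each $\zeta$ in a thin tubular neighborhood $\mathcal U$ has unique smooth coordinates
$$\zeta=\gamma(\theta)+\chi,\qquad\chi^\top\gamma'(\theta)=0.$$
Define
$$\xi_i=\beta_i(\theta)(1-\chi_i),\qquad\phi_i=\Phi(\theta/T-i/m).$$
For a sufficiently thin tube, $\xi_i\in[0,h]$. Properties (a) and (b) hold by construction.

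For (c), we have $\dot\zeta_i=\gamma_i'(\theta)-\beta_i(\theta)\chi_i$, so $\gamma$ is a periodic solution. Since $\chi^\top\gamma'=0$,
$$\tfrac d{dt}\tfrac12\|\chi\|^2=\chi^\top\dot\zeta=-\sum_i\beta_i(\theta)\chi_i^2\le0.$$
Thin closed tubes are thus forward invariant, and the orbit is stable.

Consider a solution along which $\|\chi\|$ is constant. Then $\beta_i\chi_i=0$ for all $i$, so $\dot\zeta=\gamma'$ and $\dot\chi=(1-\dot\theta)\gamma'$. Because $\beta_i\ge0$, its derivative is nonzero only where $\beta_i>0$. Hence $\chi^\top\gamma''=\sum_i\chi_i\beta_i'=0$. Differentiating $\chi^\top\gamma'=0$ now gives $(1-\dot\theta)\|\gamma'\|^2=0$. Therefore $\dot\theta=1$ and $\chi$ is constant. Each $\beta_i$ is positive at some time, so $\chi=0$. LaSalle's invariance principle shows that the orbit is attracting. ∎

The second step produces this feedback from a symmetric coupling matrix and the saturation in (7).

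**Lemma 5.** *Let $m$, $j$, and $p$ be as in Lemma 4, and let $\mu,\eta>0$ and $0<s<1$. Let $a_i,b_i$ be positive smooth functions of $\varepsilon_i$ near $\eta$. Put $v_i=a_i(\eta)(1-p)/p$, and suppose that*
$$v_i<b_i(\eta),\qquad\sqrt p\,(\eta+v_i/\mu)<s\eta\qquad\text{for all }i.\tag{13}$$
*Then, for every neighborhood $\mathcal N$ of $\eta\mathbf 1$, there is a smooth symmetric matrix function $\Delta(\varepsilon)$ on $\mathbb R^m$ with $\|\Delta\|\le s$ such that (7) has an attracting limit cycle in $\mathcal N$.*

*Proof.* The second inequality in (13) and $s<1$ imply $a_i(\eta)<\mu\eta\sqrt p/(1+\sqrt p)<\mu\eta$. Hence the inequalities
$$a_i<\mu\varepsilon_i,\qquad(h-1)a_i<b_i,\qquad j\big(\varepsilon_i+(h-1)a_i/\mu\big)^2<s^2\|\varepsilon\|^2\tag{14}$$
hold at $\varepsilon=\eta\mathbf 1$ with $h=1/p$. After shrinking $\mathcal N$, they hold throughout $\mathcal N$ for some fixed $h>1/p$.

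Apply Lemma 4 in the local coordinates $\zeta_i=\int_\eta^{\varepsilon_i}d\tau/a_i(\tau)$. In the original coordinates, the resulting vector field is
$$X_i=a_i(\xi_i-1)\in[-a_i,(h-1)a_i],$$
and it has an attracting limit cycle in an open set $\mathcal U\subset\mathcal N$.

On $\mathcal U$, set $\omega_i=-\phi_i(\varepsilon_i+X_i/\mu)$. At most $j$ components of $\omega$ are nonzero, and
$$0<\varepsilon_i+X_i/\mu\le\varepsilon_i+(h-1)a_i/\mu.$$
Thus (14) gives $\|\omega\|\le s\|\varepsilon\|$. Moreover,
$$-\mu(\varepsilon_i+\omega_i)=\phi_iX_i-(1-\phi_i)\mu\varepsilon_i.$$
If $\phi_i=1$, this equals $X_i\in[-a_i,b_i]$. If $\phi_i<1$, then $\xi_i=0$ and $X_i=-a_i$, so the expression is at most $-a_i$. In both cases,
$$\operatorname{sat}\big(-\mu(\varepsilon_i+\omega_i);-a_i,b_i\big)=X_i.\tag{15}$$

Multiply $\omega$ by a smooth cutoff with values in $[0,1]$ that has compact support in $\mathcal U$ and equals one near the cycle. Extend the product by zero and continue to call it $\omega$. Define
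$$\Delta=\frac{\omega\varepsilon^\top+\varepsilon\omega^\top-(\varepsilon^\top\omega)I}{\|\varepsilon\|^2},\qquad\Delta(0)=0.$$
This matrix is symmetric, and it is smooth because $\omega$ vanishes near the origin. It satisfies $\Delta\varepsilon=\omega$. Its eigenvalues are among $\pm\|\omega\|/\|\varepsilon\|$ and $-\varepsilon^\top\omega/\|\varepsilon\|^2$, so $\|\Delta\|\le s$. By (15), equation (7) agrees with $\dot\varepsilon=X$ near the cycle. ∎

We can now build the plant, with any prescribed vector relative degree.

**Theorem 3.** *Fix $m\ge3$, a vector $r$ of positive integers, ECBF roots with common final gain $\alpha$, a gain $\sigma>0$, bounds $0<\underline d<\overline d$, and $\delta\in[0,\frac12]$. Take the box $[0,1]^m$ and the setpoint $\delta\mathbf 1$. Suppose that $R(j/m)<s$ for an integer $j$ with $\delta<j/m<1$, and let $\mathcal N$ be any neighborhood of $(j/m)\mathbf 1$. Then there is a smooth system (1) with $n=\sum_ir_i$, linear drift, and linear output such that:*

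*(i) on all of $\mathbb R^n$, the output has vector relative degree $r$ and the singular values of $D$ lie in $[\underline d,\overline d]$;*

*(ii) the safe set is $\mathcal S=[0,1]^n$;*

*(iii) with the controller (5) and $G=B^\top B$, there is an attracting limit cycle in the interior of $\mathcal S$ along which $y\in\mathcal N$.*

*Proof.* Put $p=j/m$. We may assume that $\mathcal N$ is an open cube in $(0,1)^m$. In (7), the rate limits are $a_i=\alpha(\delta+\varepsilon_i)$ and $b_i=\alpha(1-\delta-\varepsilon_i)$.

At $\eta=p-\delta$ we have $v_i=\alpha(1-p)=b_i(\eta)$, and the second inequality in (13) is exactly $R(p)<s$. For slightly smaller $\eta$, both inequalities in (13) hold and $(\delta+\eta)\mathbf 1\in\mathcal N$. Lemma 5 supplies a matrix function $\Delta$ for which $z=\varepsilon+\delta\mathbf 1$ has an attracting limit cycle $\mathcal O\subset\mathcal N$.

Take the variables $z_{i,l}$, $0\le l<r_i$, as the state, with $y_i=z_{i,0}$ and
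$$\dot z_{i,l-1}=\nu_{i,l}(z_{i,l}-z_{i,l-1}),\quad1\le l<r_i,\qquad\dot z=D(z)u,\tag{16}$$
where
$$D(z)=\sqrt{\mu/\sigma}\,\big(I+\Delta(z-y_{\rm d})\big)^{1/2}.$$
The square root is smooth because $I+\Delta$ is positive definite. Since $\mu(1-s)=\sigma\underline d^2$ and $\mu(1+s)=\sigma\overline d^2$, claims (i) and (ii) hold. The closed-loop dynamics of $z$ are (7).

The other states form a stable linear system driven by $z$. When $z$ runs along $\mathcal O$, this system has a unique response that is bounded on $\mathbb R$, and that response is periodic. Each of its components $z_{i,l}$ is a weighted average of past values of $z_i$. We obtain a periodic orbit of the full system in the interior of $\mathcal S$, with $y\in\mathcal N$.

Let $\mathcal Q\subset\mathcal N$ be a compact, forward invariant neighborhood of $\mathcal O$ within its basin of attraction. Then $\mathcal Q\times[0,1]^{n-m}$ is a compact, forward invariant neighborhood of the full orbit. Any solution that stays in it for all $t\in\mathbb R$ has $z\in\mathcal O$, and so lies on the full orbit. The forward images of this neighborhood therefore shrink to the orbit, which proves asymptotic stability. ∎

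By Proposition 1, every solution of (16) from $\mathcal S$ reaches the setpoint if the Gram weight is replaced by $G=I$.

To compare the two bounds, let $\mathcal E_m(s,\rho,\delta)$ be the supremum of $\|e\|_{\rm rms}/\|w\|$ under the Gram weight. The supremum ranges over all systems with $m$ outputs, boxes, gains, references, and solutions that satisfy Assumption 1 with the given values of $s$, $\rho$, and $\delta$.

**Theorem 4.** *If $s<s_*$, then $\mathcal E_m=0$ for every $m$. If $s>s_*$, $m\ge3$, and $m>1/(p_+-p_-)$, then*
$$p_+-\delta-\frac1m\ \le\ \mathcal E_m(s,\rho,\delta)\ \le\ p_+-\delta.$$

*Proof.* The first claim and the upper bound follow from Theorem 2. Let $j/m$ be the largest multiple of $1/m$ strictly below $p_+$. Then $j/m\ge p_+-1/m>p_-$, so $R(j/m)<s$. Applying Theorem 3 with shrinking neighborhoods gives $\mathcal E_m\ge j/m-\delta$. ∎

The threshold yields three simpler conditions, in terms of the barrier gain, the margin, and the number of outputs.

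**Corollary 1.** *Under Assumption 1 with $G=B^\top B$, the error decays exponentially if any of the following holds:*
$$\text{(a) }\ \alpha>\tfrac\sigma4(\overline d-\underline d)^2,\qquad\text{(b) }\ s^2\le\delta,\qquad\text{(c) }\ s^2<1/m.$$
*None of these thresholds can be improved. Theorem 3 gives an attracting limit cycle that avoids an interior setpoint in each of the following cases:*

*(a′) $\alpha<\frac\sigma4(\overline d-\underline d)^2$, with $\delta>0$ sufficiently small and then $m$ sufficiently large;*

*(b′) $s^2>\delta>0$, with $m$ sufficiently large and then $\alpha/\sigma$ sufficiently small;*

*(c′) $s^2>1/m>\delta>0$ and $m\ge3$, with $\alpha/\sigma$ sufficiently small.*

*Proof.* Cases (b) and (c) follow from Theorem 2 and $s_*>\sqrt\delta$.

For (a), every admissible reference also has margin zero, so we may take $\delta=0$. Then $R(p)=(1-\rho)\sqrt p+\rho/\sqrt p$. If $\rho<\frac12$, its minimum is $2\sqrt{\rho(1-\rho)}$, attained at $p=\rho/(1-\rho)$. Otherwise its minimum is one. Hence $s_*-s$ has the sign of $\rho-\frac12(1-\sqrt{1-s^2})$. Since $\mu\sqrt{1-s^2}=\sigma\overline d\,\underline d$, this is the sign of $\alpha-\frac\sigma4(\overline d-\underline d)^2$, which proves (a).

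In case (a′), the same computation gives $p\in(0,1)$ with $R(p)<s$ at $\delta=0$. The inequality persists for small $\delta>0$ and for fractions $j/m$ near $p$.

In cases (b′) and (c′), there is an integer $j$ with $\delta<j/m<s^2$. As $\rho\to0$, we have $R(j/m)\to\sqrt{j/m}<s$. ∎

For the center of the box, $\delta=\frac12$, and condition (b) reads $\kappa\le1+\sqrt2$. One might try to improve this constant by using different or nonlinear gains for the two sides of each constraint:
$$-\underline\alpha_i(z_i-\underline y_i)\le\dot z_i\le\overline\alpha_i(\overline y_i-z_i).\tag{17}$$
Here $\underline\alpha_i,\overline\alpha_i$ are smooth, strictly increasing functions that vanish at zero. The Gram weight still gives a componentwise saturation. The next result shows that no such functions work for all $\sigma$ when $\kappa>1+\sqrt2$ and $m$ is large, even if they are tailored to the setpoint.

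**Proposition 2.** *Fix $0<\underline d<\overline d$ and $m\ge3$ with $(\lfloor m/2\rfloor+1)/m<s^2$. Fix any box, interior setpoint, vector $r$, lower-order ECBF roots, and functions in (17). For every sufficiently large $\sigma$, there is a system (16), with the singular values of $D$ in $[\underline d,\overline d]$, for which the controller (5) and the Gram-weighted filter for (17) produce an attracting limit cycle in $\mathcal S$ on which $e$ never vanishes.*

*Proof.* The closed loop is (7), with $a_i,b_i$ positive smooth functions of $\varepsilon_i$ near zero. Reversing the sign of $\varepsilon_i$ exchanges the roles of $a_i$ and $b_i$ and conjugates $\Delta$ by a diagonal sign matrix. We may therefore assume $a_i(0)\le b_i(0)$ for every $i$.

Take $p=(\lfloor m/2\rfloor+1)/m$. Since $(1-p)/p<1$, the first inequality in (13) holds for a small $\eta>0$. Since $\sqrt p<s$, the second then holds for all large $\mu$, that is, for all large $\sigma$. Apply Lemma 5 in a small cube about $\eta\mathbf 1$, and construct the plant as in the proof of Theorem 3. ∎

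## V. Examples

### A. Moderate Gains and Conditioning

The simulations in [3] have diagonal decoupling matrices, for which the Gram and Euclidean weights give the same filter. With coupled channels, the difference can be large at moderate parameter values.

Take the unit box, the setpoint $0.1\cdot\mathbf 1$, singular values in $[1,3]$, and gains $\sigma=2$ and $\alpha_i=1$. Then $s=0.8$ and $\rho=\delta=0.1$. From (8),
$$R(1/2)=\frac9{8\sqrt2}<0.8<R(0.52).$$
With four outputs, Theorem 3 gives a system whose output settles into a cycle arbitrarily near the center of the box. The error is then close to $0.4$ in every channel. Theorem 2 shows that no system with these parameters, in any dimension, has $\|e\|_{\rm rms}/\|w\|$ above $0.42$. By Corollary 1, raising the final gains above $2$ restores exponential convergence for all of these systems.

### B. A Spinning Planar Vehicle

The second example has an elementary decoupling matrix and fails from a large set of initial conditions. Consider a velocity-controlled vehicle with unequal gains along its two body axes, spinning at a constant rate $\Omega>0$:
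$$\dot y=\begin{bmatrix}\cos\theta&-\sin\theta\\\sin\theta&\cos\theta\end{bmatrix}\begin{bmatrix}\kappa&0\\0&1\end{bmatrix}u,\qquad\dot\theta=\Omega.\tag{18}$$
Use the box $[0,1]^2$, the setpoint $\delta\mathbf 1$, a common gain $\alpha$, the controller (5), and the Gram weight. Then $\varepsilon=e$, and (7) holds with
$$\Delta=s\begin{bmatrix}\cos2\theta&\sin2\theta\\\sin2\theta&-\cos2\theta\end{bmatrix}.$$
Since $|\dot y_i|\le\alpha$ in the box, each output moves by at most $\ell=\alpha\pi/\Omega$ during one period of $\Delta$.

**Proposition 3.** *Suppose that $\eta>0$ and $0<p<\frac12$ satisfy*
$$\delta+\eta+2\ell\le p,\qquad\big(\sqrt2\,s\cos(\pi p)-1\big)\eta\ge\rho+4\ell.\tag{19}$$
*Then every closed-loop solution of (18) with $y(0)\in[\delta+\eta,1]^2$ satisfies $e_i(t)\ge\eta-\ell>0$ for $i=1,2$ and all $t\ge0$.*

*Proof.* The second inequality in (19) implies $\ell<\eta$. It suffices to show that if both components of the error $e^0$ at the start of a period are at least $\eta$, then the same holds at its end.

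This is immediate for a component with $e_i^0\ge\eta+\ell$. Otherwise $e_i\le\eta+2\ell$ throughout the period. The function $(\Delta(t)e^0)_i$ is a sinusoid with amplitude $s\|e^0\|\ge\sqrt2\,s\eta$, and $\|e-e^0\|\le2\ell$. Hence, for at least a fraction $p$ of the period,
$$(e+\Delta e)_i\le\eta+4\ell-\sqrt2\,s\eta\cos(\pi p)\le-\rho.$$
At those times the nominal velocity is at least $\mu\rho=\alpha$, so $\dot y_i=\alpha(1-y_i)$. At all other times $\dot y_i\ge-\alpha y_i$. The net change in $y_i$ over the period is therefore at least $\ell(p-\delta-\eta-2\ell)\ge0$. ∎

For instance, (19) holds with $\kappa=7$, $\delta=0.05$, $\eta=0.1$, $p=1/6$, $\rho=0.01$, and $\ell=0.001$. No solution starting in $[0.15,1]^2$ then approaches the setpoint.

More generally, whenever $\sqrt2\,s>1$, we can satisfy (19) by choosing $p$ small, then $\delta,\eta>0$ with $\delta+\eta<p$, and finally $\sigma$ and $\Omega$ large. The threshold $1/m$ in Corollary 1(c) is thus also sharp for $m=2$, if one additional state is allowed.

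## VI. Conclusions

This paper studied the closed-form filter of [3] under $L_gV$ damping, for references that satisfy the barrier constraints and decoupling matrices with uniform singular value bounds. The scalar function (8) determines the dimension-independent threshold for convergence. Above that threshold, it determines the worst-case root-mean-square error to within $1/m$ of the box diagonal for all large $m$.

We have not settled convergence at $s=s_*$ or the exact worst case for each fixed $m$. It also remains open how far the thresholds improve when the derivatives of the decoupling matrix are bounded.
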